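# Networks of Compartmental Neurons Can Emulate Arbitrary Hopfield Nets by a Model-Independent Timing Mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that Hopfield nets can be emulated in temporal coding by a mechanism that does not use the equations of the neuron. Multiple synapses with graded delays produce exponentially rising inputs, for which a change of amplitude equals a shift in time. With additive synapses, a time-invariant neuron that satisfies mild threshold and continuity conditions thereby becomes a rectified linear unit, on average if it is noisy. Apart from relaying a single spike, no other exact mechanism with additive synapses works for all neuron models.

For compartmental neurons with conductance-based synapses we construct a recurrent, clock-free network of $20n+O(\log(K/\varepsilon))$ cells. It carries out every update of an $n$-unit Hopfield net with weight norm $K$ within error $\varepsilon$, for unlimited time. The cells must have bounded currents and firing rates, fall silent under inhibition, and respond reproducibly to *one* voltage waveform. The wiring depends on the cell models only through a size parameter that has to be large enough. The construction needs strong excitatory and inhibitory conductances on the same compartments, and many synapses per connection. For nondegenerate Hodgkin–Huxley-type models these costs are polynomial in $K/\varepsilon$.

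## 1 Introduction

Theorems about computation with spike times concern very simple neurons. In [Maass, 1997] a weighted sum is computed while all postsynaptic potentials rise linearly, and [Maass and Natschläger, 1997] used this to emulate Hopfield nets. Their simulations showed that the construction also works for detailed compartmental neurons. They found that it improves with multiple synapses, needs no external oscillator, and can keep its memories in excitatory synapses. They asked how far results proved for integrate-and-fire neurons remain valid for such detailed models.

Later theory has stayed close to models whose firing time has a closed form. Examples are the non-leaky neuron of [Mostafa, 2018], the exact conversion of rectified linear networks in [Stanojevic et al., 2023], and the approximation results of [Singh et al., 2023, Neuman et al., 2025]. The transfer theorem of [Dold and Petersen, 2026] covers a class of models, but it requires a fixed threshold, subtractive reset and voltage-independent input currents. Hodgkin–Huxley-type networks for linear computations were built in [Schwemmer et al., 2015], with compensation kernels measured from the model, and were tested by simulation. Weak coupling theory [Hoppensteadt and Izhikevich, 1997] applies to general oscillators, but its interactions are slow and depend on the phase response of the model.

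In this article we answer the question with a mechanism that needs no formula for the firing time. Since $he^t=e^{t+\log h}$ for $h>0$, a neuron that receives the input $he^t$ produces its response to $e^t$, advanced by $\log h$. Dendritic nonlinearities, adaptation and bursting affect the shape of this response but not its displacement. We obtain three results.

- With additive synapses, synfire chains [Abeles, 1991] of any neurons that satisfy conditions (A1)–(A3) below emulate rectified linear nets and Hopfield nets (Theorem 2.2). The neurons may be noisy, but may not fire spontaneously.
- With additive synapses, exponentials are the only kernels that combine several spike times exactly for all neuron models (Theorem 2.3).
- With sufficiently strong conductance-based synapses, recurrent networks of any cells that satisfy (B1)–(B3) emulate Hopfield nets (Theorem 3.1). The excitatory cells may follow one model and the inhibitory cells another, and neither has to be calibrated.

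To our knowledge these are the first emulation theorems in temporal coding that hold without a specified neuron model.

Several ingredients come from earlier work. The logarithmic code, in which scaling becomes a time shift, is due to [Hopfield, 1995]. Related exponential coordinates occur for specific neurons and circuits in [Mostafa, 2018, Zhang et al., 2018, Gretsch et al., 2024], and sums of sinusoids play a similar role in [Frady and Sommer, 2019]. Shaping an input by multiple synapses is the idea of [Maass and Natschläger, 1997]. Division by shunting inhibition is classical [Carandini and Heeger, 1994]. Theorem 2.3 is a relative of the characterization of homogeneous means in [Hardy et al., 1934].

Section 2 treats additive synapses, section 3 treats compartmental neurons with conductance-based synapses, and section 4 discusses the scope of the results.

## 2 Theoretical Results for Additive Synapses

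A Hopfield net $\mathcal H$ with $n$ units and an arbitrary real weight matrix $W$ performs the updates
$$x(k+1)=\sigma(Wx(k)),\qquad \sigma(h)=\max(-1,\min(1,h)).$$
We put $K=\max(1,\max_i\sum_j|w_{ij}|)$ and $[h]_+=\max(h,0)$, and we use the maximum norm. A sequence $\tilde x(k)$ is an *$\varepsilon$-emulation* of $\mathcal H$ if
$$\|\tilde x(k+1)-\sigma(W\tilde x(k))\|\le\varepsilon\quad\text{for all }k.$$
The update is $K$-Lipschitz. For small $\varepsilon$ an emulation therefore reproduces any given finite computation, and it stays forever near an asymptotically stable fixpoint once it has come close to it.

The unit of time is arbitrary but fixed. For a spike train $y$, regarded as a set of times, let
$$M_\nu(y)=\sum_{s\in y}e^{-\nu s},\qquad \nu=1,2.$$

A *response function* $\alpha\ge0$ is continuous, of bounded variation, zero on $(-\infty,0]$, not identically zero, and exponentially decaying. Let $\hat\alpha(\nu)=\int e^{-\nu s}\alpha(s)\,ds$. For a size parameter $L\ge1$ put $\Delta=e^{-20L}$ and
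$$\varphi_\nu(t)=\Delta\sum_{d\in\Delta\mathbb Z\cap[-20L,\,4L]}e^{\nu d}\,\alpha(t-d).\tag{2.1}$$
After a common delay $T>20L$, this is the effect of one spike on a *bundle* of synapses with delays $T+d$ and weights $\Delta e^{\nu d}$. These weights and delays do not depend on $\alpha$.

**Lemma 2.1** *Let $y$ have no spike before $-L$ and at most $\rho$ spikes in each unit interval. Then, with $C$ depending only on $\alpha$ and $\rho$, we have $\varphi_\nu\le Ce^{8L}$ and*
$$\Big|\sum_{s\in y}\varphi_\nu(t-s)-\hat\alpha(\nu)M_\nu(y)\,e^{\nu t}\Big|\le Ce^{-8L}\qquad\text{for }t\le3L.$$

**Proof:** The first bound follows by summing a geometric series.

For $t\le4L$, terms with $d>4L$ would contribute nothing to (2.1). The sum over all $d\in\Delta\mathbb Z$ equals $e^{\nu t}$ times a Riemann sum for $\hat\alpha(\nu)$, and this Riemann sum has error at most $C\Delta$. The omitted terms $d<-20L$ contribute at most $Ce^{\min(t,-20L)}$. Hence
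$$|\varphi_\nu(t)-\hat\alpha(\nu)e^{\nu t}|\le Ce^{t/2-10L}\qquad(t\le4L).$$
For $t\le3L$ we apply this bound at each $t-s$ and use $\sum_{s\in y}e^{(t-s)/2}\le Ce^{2L}$. ∎

An *input* is a continuous function $u$ with $u(t)\to0$ as $t\to-\infty$. With additive synapses the input of a neuron is the sum of its weighted response functions, negative weights being inhibitory. A *neuron model* assigns to each input a possibly random spike train $y_u$. Different neurons respond independently, given their inputs. The randomness may include the parameters of the cell. We assume the following.

**(A1)** Shifting $u$ in time shifts the distribution of $y_u$ by the same amount.

**(A2)** There are constants $\rho,\theta>0$ such that $y_u$ has at most $\rho$ spikes in each unit interval, and has no spike up to time $t$ if $|u|\le\theta$ on $(-\infty,t]$.

**(A3)** The response to $e^t$ is nonempty with positive probability, and the response to $-e^t$ is empty. If inputs $u_m$ converge to one of these two, uniformly on every left half-line, then $\mathbb E\sum_{s\in y_{u_m}}\psi(s)$ converges to its value for the limit, for each continuous $\psi$ with compact support.

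Thus we assume regularity at only two inputs. Let $\kappa\in(0,\infty)$ be the expectation of $M_1$ for the input $e^t$. Advancing a spike train by $\log h$ multiplies $M_1$ by $h$. Therefore
$$\mathbb E\,M_1(y_u)=\kappa\,[h]_+\qquad\text{for }u(t)=he^t,\ h\in\mathbb R.\tag{2.2}$$
So every such neuron is exactly a rectified linear unit in the mean, and its model enters only through $\kappa$. A factor $\kappa$ common to all neurons is merely a common delay.

We consider layered networks with pools $0,\dots,n$ of $N$ neurons in each layer. Let $Z_j(k)$ be the average of $M_1$ over pool $j$ of layer $k$. The layer encodes the values $\tilde z_j(k)=Z_j(k)/Z_0(k)$, which do not depend on the origin of time. An input $z\ge0$ is presented by letting pool $0$ of layer $0$ fire at time $0$ and pool $j$ at time $-\log z_j$. Pool $j$ stays silent if $z_j=0$.

**Theorem 2.2** *For any $W\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$ there are layered networks $\mathcal S_{L,N}$, determined by $W,b,L,N$, with the following property. Fix a neuron model satisfying (A1)–(A3), a response function, and $H\ge1$. There is $\beta>0$ such that for every $\varepsilon\in(0,1]$ and all sufficiently large $L$,*
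$$\|\tilde z(k+1)-[W\tilde z(k)+b]_+\|\le\varepsilon\tag{2.3}$$
*holds as long as $\|\tilde z(0)\|,\dots,\|\tilde z(k)\|\le H$, with failure probability at most $2(n+1)e^{-\beta N\varepsilon^2}$ per layer. For deterministic neurons $N=1$ suffices and there is no failure.*

*In particular, layers of $2n+1$ pools yield a $2\varepsilon$-emulation of any Hopfield net with $n$ units.*

**Proof:** We first show that (2.2) is stable. Given $H'$ and $\eta>0$, we claim that for large $L$
$$|h|\le H',\quad |u(t)-he^t|\le e^{-L}\text{ for }t\le L\quad\Longrightarrow\quad|\mathbb E M_1(y_u)-\kappa[h]_+|\le\eta.\tag{2.4}$$
By (A2), such an input produces no spike before $-a$, where $a=\log(2H'/\theta)$. Spikes after a time $t_1$ contribute at most $2\rho e^{-t_1}$ to $M_1$.

If (2.4) failed, there would be counterexamples with $L_m\to\infty$ and $h_m\to h$. Their inputs converge to $he^t$ uniformly on left half-lines. If $h\ne0$, then (A1), (A3) and the two bounds above give $\mathbb EM_1\to\kappa[h]_+$. If $h=0$, then by (A2) there is eventually no spike before any given $t_1$, so $\mathbb EM_1\to0$. Both cases give a contradiction.

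Now put $c_{ij}=w_{ij}$, $c_{i0}=b_i$, $c_{00}=1$ and $c_{0j}=0$ for $i,j\ge1$. Connect each neuron of pool $j$ to each neuron of pool $i$ in the next layer by the bundle $(c_{ij}/N)\varphi_1$, with $T=21L$.

Choose the origin of time so that $Z_0(k)=1$. Assume inductively that layer $k$ has no spike before $-L$, which holds for $k=0$ if $L\ge\log H$. Put $h_0=1$ and $h_i=(W\tilde z(k)+b)_i$. These numbers are bounded by a constant $H_1$. By Lemma 2.1, the input to pool $i$ at time $T+t$ is
$$\hat\alpha(1)h_ie^t+O(e^{-8L})\qquad(t\le3L).$$

Let $\kappa'=\kappa\hat\alpha(1)$, $H'=\hat\alpha(1)H_1$ and $\eta=\kappa'\varepsilon/(8+8H_1)$, and measure time from $T$. The values of $M_1$ in pool $i$ are conditionally independent and lie in $[0,2\rho e^a]$. By (2.4) their mean is within $\eta$ of $\kappa'[h_i]_+$. Hoeffding's inequality gives
$$|Z_i(k+1)-\kappa'[h_i]_+|\le2\eta\qquad\text{for all }i,$$
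outside an event of the stated probability. For deterministic neurons this holds surely. Division by $Z_0(k+1)\in[\kappa'/2,2\kappa']$ gives (2.3). Restoring $Z_0=1$ moves the origin by a bounded amount. Since there is no spike before $-a$, the inductive assumption is preserved for large $L$.

For a Hopfield net write $x=z^+-z^--1$ and use the updates $z^\pm\leftarrow[Wx\pm1]_+$, starting from $z^+=1+x(0)$ and $z^-=0$. The identity $\sigma(h)=[h+1]_+-[h-1]_+-1$ gives the $2\varepsilon$-emulation, and the bound $H=3K+2$ is never exceeded. ∎

The exponential shape is forced, even if one only asks for a mechanism that works for all linear threshold neurons. A *test neuron* first fires when $f*u$ reaches $\theta$. Here $\theta>0$, and the filter $f\ge0$ is smooth with compact support in $(0,\infty)$.

**Theorem 2.3** *Let $g_1,\dots,g_n$ be inputs, let $U\subset\mathbb R^n$ be open and connected, and let $F:U\to\mathbb R$. Assume that each test neuron, when driven by $\sum_jg_j(t-t_j)$, either never fires for any $\mathbf t\in U$, or first fires at $F(\mathbf t)$ plus a constant of its own for all $\mathbf t\in U$. Assume that some test neuron fires. Then either $F(\mathbf t)=t_j+\mathrm{const}$ for some $j$, or there are $\lambda>0$ and real $w_j$ with*
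$$g_j(t)=w_je^{\lambda t},\qquad F(\mathbf t)=-\frac1\lambda\log\sum_jw_je^{-\lambda t_j}+\mathrm{const}.$$

**Proof:** Let $u$ and $\tilde u$ be two of the total inputs, each advanced by its value of $F$. Every test neuron has the same first firing time for both. Choose $f$ such that $f*u$ is somewhere positive. By Sard's theorem choose $\theta\in(0,\sup f*u)$ to be a regular value of both $f*u$ and $f*\tilde u$. The common first crossing $t^*$ is then transversal.

For another filter $f_1$, the first crossing for $f+\eta f_1$ has right derivative
$$-\frac{(f_1*u)(t^*)}{(f*u)'(t^*)}$$
at $\eta=0$, and the same formula holds with $\tilde u$. Taking $f_1=f$ shows that the two denominators agree. So the numerators agree for every $f_1$, which means that $u=\tilde u$ on $(-\infty,t^*]$. Delaying $f$ makes $t^*$ arbitrarily large. Thus there is an input $G\not\equiv0$ with
$$\sum_jg_j(t-t_j)=G(t-F(\mathbf t))\qquad(t\in\mathbb R,\ \mathbf t\in U).\tag{2.5}$$
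The function $F$ is smooth, by the implicit function theorem at the transversal crossing.

Convolution with a mollifier preserves (2.5), so suppose first that $G$ and the $g_j$ are smooth. Write $F_j$ and $F_{ij}$ for partial derivatives. Differentiation gives
$$g_j'(t-t_j)=F_j\,G'(t-F),\qquad\sum_jF_j=1,\qquad F_iF_j\,G''=F_{ij}\,G'\quad(i\ne j).$$
If all products $F_iF_j$ with $i\neq j$ vanish on $U$, the gradient of $F$ is everywhere a coordinate vector. It is then constant, which is the first alternative.

Otherwise $G''=\lambda G'$, where $\lambda=F_{ij}/(F_iF_j)$ at a suitable point does not depend on the mollifier. Since $G$ vanishes at $-\infty$, we have $\lambda>0$, and $G$ is a multiple of $e^{\lambda t}$. By the first identity so is each $g_j$. Letting the mollifier shrink gives the same for the original functions, and (2.5) then determines $F$. ∎

In particular, linear rising segments cannot combine spike times exactly for all neuron models. Neither can any finite bundle, so some approximation such as Lemma 2.1 is unavoidable.

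## 3 Compartmental Neurons with Conductance-Based Synapses

Excitatory and inhibitory conductances do not cancel, so section 2 does not apply to them. A recurrent network must also end each wave of firing before the next one begins. Shunting inhibition will solve both problems.

A *cell* is a causal system that turns an excitatory conductance $g_E$ and an inhibitory conductance $g_I$ into a spike train. Both conductances act on each of finitely many *input compartments*. We scale voltage so that the inhibitory reversal potential is $0$ and the excitatory one is $1$. Each input compartment obeys
$$C_m\dot v=g_E(1-v)-g_Iv+I(t),\tag{3.1}$$
where $I$ collects the leak, the active currents and the currents from other compartments. Let $\ell(t)=e^t/(1+e^t)$. Conditions on $v$ below refer to all input compartments at once.

**(B1)** The functions $v$ and $I$ are bounded by a constant. The cell fires at most $\rho$ times in each unit interval.

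**(B2)** There are $\theta,R>0$ such that the cell does not fire at time $t$ if $|v|\le\theta$ on $[t-R,t]$.

**(B3)** There is a nonempty spike train $y$ with the following property. Fix $\eta>0$ and a bounded interval whose endpoints are not in $y$. If $L$ is large enough and
$$|v(t)-\ell(t-\tau)|\le e^{-L}\qquad\text{for }|t-\tau|\le L,\tag{3.2}$$
then, whatever happened earlier, the spikes of the cell measured from $\tau$ match those of $y$ in that interval one by one, within $\eta$.

Under (3.2), condition (B2) excludes spikes between $\tau-L/2$ and $\tau$ minus a constant, and (B1) makes late spikes negligible in $M_\nu$. Hence there is a function $\omega(L)\to0$ such that (3.2) implies the following for every $t_1\ge\tau+L$:

- The first spike in $[\tau-L/2,t_1]$ is within $\omega$ of $\tau+\min y$.
- The spikes in this interval satisfy $\sum e^{-\nu(s-\tau)}=M_\nu(y)\,e^{\pm\omega}$ for $\nu=1,2$.

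Here $e^{\pm\omega}$ denotes a factor between $e^{-\omega}$ and $e^\omega$. When two cell models are in use, $\omega$ is the larger of their two functions.

**Theorem 3.1** *Let $\mathcal H$ be a Hopfield net with $n$ units and let $0<\varepsilon\le1/2$. There are recurrent networks $\mathcal G_L$, $L\ge4$, of $20n+O(\log(K/\varepsilon))$ cells, determined by $\mathcal H$, $\varepsilon$ and $L$, with the following properties.*

1. *Each cell is either excitatory or inhibitory and carries a tonic inhibitory conductance. Apart from the bound $K$, the weights of $\mathcal H$ enter only through excitatory synapses.*

2. *Choose any model satisfying (B1)–(B3) for the excitatory cells, any such model for the inhibitory cells, and any response functions $\alpha_E,\alpha_I$ for the two conductances. Let $L$ be large enough, and present any $x\in[-1,1]^n$ by one volley of spikes. Then, without further input, $n+1$ designated cells fire in bursts $k=0,1,2,\dots$ whose first spikes $t_0(k),\dots,t_n(k)$ define an $\varepsilon$-emulation*
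$$\tilde x_i(k)=e^{t_0(k)-t_i(k)}-1$$
*of $\mathcal H$ with $\|\tilde x(0)-x\|\le\varepsilon$.*

3. *If $\omega$ decays exponentially, then $L=O(\log(K/\varepsilon))$ suffices. The conductances and the number of synapses per connection are then polynomial in $K/\varepsilon$, and an update takes time $O(\log^3(K/\varepsilon))$. These bounds depend on the cell models and response functions, but not on $n$.*

**Proof:** Strong conductances $ae^{2t}$ and $be^t$ hold $v$ near
$$\frac{ae^{2t}}{ae^{2t}+be^t}=\ell\big(t+\log(a/b)\big).$$
The waveform is always the same, and only its position depends on $a/b$. We first express $\mathcal H$ through quotients of this kind, and then realize them with cells.

**Step 1: A program without subtraction.** Put
$$\delta=\frac{\varepsilon}{40K},\qquad m=\Big\lceil\log_2\frac{4K}\delta\Big\rceil,\qquad D=2m+3.$$
The program has $D$ phases, indexed modulo $D$. In phase $k$ a set $V_k$ of nodes holds positive values. The next phase is given by
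$$z_i'=\frac{\sum_{j\in V_k}p_{ij}z_j^2}{\sum_{j\in V_k}q_{ij}z_j}\qquad(i\in V_{k+1}),\tag{3.3}$$
with coefficients $p_{ij},q_{ij}\ge0$ that do not depend on $k$.

Each $V_k$ contains its own reference node $r_k$, of value $1$. The node $r_{k+1}$ copies $r_k$, using $p=q=1$. The reference nodes supply all constants in the formulas below.

For each unit $i$ and each sign $\pm$ there are five more nodes $Y,A,B,P,Q$. The nodes $Y$ are active in phase $0$. The nodes $A,B$ are active in phases $1$ and $m+2$, and $P,Q$ in all other phases. Suppose that $0<Y_j^\pm\le3$, and put
$$\hat x_j=\tfrac14\big((Y_j^+)^2-(Y_j^-)^2\big),\qquad h=W\hat x.$$
Phase $1$ computes
$$A_i^\pm=2+\tfrac14\sum_j\big([w_{ij}]_+(Y_j^\mp)^2+[-w_{ij}]_+(Y_j^\pm)^2\big),$$
$$B_i^\pm=1+\tfrac14\sum_j\big([w_{ij}]_+(Y_j^\pm)^2+[-w_{ij}]_+(Y_j^\mp)^2\big).$$
Thus $A_i^\pm-B_i^\pm=1\mp h_i$. The next $m$ phases start from $(A,B)$ and iterate
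$$(P,Q)\leftarrow\Big(\frac{P^2+\delta^2}{P+Q},\ \frac{Q^2+\delta^2}{P+Q}\Big).\tag{3.4}$$
Phase $m+2$ sets $(A,B)=(2,P)$, and $m$ more iterations of (3.4) follow. Finally phase $0$ sets $Y=P$. No pair of nodes needs different coefficients in different phases. The sums $\sum_{j\in V_k}p_{ij}$ and $\sum_{j\in V_k}q_{ij}$ are at most $3K$ for every $i$, and at least $1$ for $i\in V_{k+1}$.

The iteration (3.4) preserves $P-Q$. On $S=P+Q$ it is Heron's square root iteration
$$S'=\frac{S^2+S_\infty^2}{2S},\qquad S_\infty=\sqrt{(P-Q)^2+4\delta^2}.$$
If $S\ge2\delta$, then $S_\infty\le2S$, and so
$$0\le S'-S_\infty=\frac{(S-S_\infty)^2}{2S}\le\tfrac12|S-S_\infty|.$$
In particular $S'\ge2\delta$ again. Both runs start with $2\le S\le8K$ and $|S-S_\infty|\le S$. After $m$ steps, $P$ is therefore within $2^{-m}\cdot4K+\delta\le2\delta$ of $[A-B]_+$. The new values of $Y$ consequently satisfy
$$\big|Y_i^\pm-(1\pm\sigma(h_i))\big|\le4\delta,\tag{3.5}$$
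because $[2-[1\mp h]_+]_+=1\pm\sigma(h)$.

Throughout, $S\le20K$, so all computed values lie in $[\delta^2/(20K),\,20K]$. We put $c=1+\log(20K/\delta^2)$.

**Step 2: The network.** Each node $j$ gets an excitatory cell $E_j$ and an inhibitory cell $I_j$. This makes $20n+2D$ cells. Put $T=6L^2$. Both cells of node $i$ receive, on each input compartment:

- from $E_j$, the bundle $e^{4L}p_{ij}\varphi_2$, built from $\alpha_E$, with common delay $T$;
- from $I_j$, the bundle $e^{4L}q_{ij}\varphi_1$, built from $\alpha_I$, with common delay $T$;
- the tonic inhibitory conductance $e^{2L}$;
- from each $I_{r_k}$, *veto synapses* of weight $e^{20L}$ and delays $T+d$ with $d\in\Delta\mathbb Z$. Here $3L\le d\le L^2$ if $i\in V_{k+1}$, and $-22L\le d\le L^2$ otherwise.

This proves part 1. The network initially rests under its tonic conductance. The input is presented by single spikes in the axons of the cells of $V_0$. Those of $r_0$ occur at time $0$, and those of $Y_i^\pm$ at time $-\log\max(1\pm x_i,\delta)$.

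**Step 3: One wave of firing.** From now on $C$ and $O(\cdot)$ depend only on the cell models and response functions. We take $L$ to be at least a large multiple of $c$.

We say that wave $k$ *represents* positive values $(z_j)_{j\in V_k}$, with $z_{r_k}=1$ and origin $\tau_k$, if the following holds. Its spikes come from the cells of $V_k$ and lie in $[\tau_k-L,\tau_k+4L]$. Measured from $\tau_k-\log z_j$, each cell of node $j$ has its first spike within $\omega$ of a number $s^*$. With the same origin, $E_j$ has $M_2=\kappa_Ee^{\pm\omega}$ and $I_j$ has $M_1=\kappa_Ie^{\pm\omega}$.

For $k\ge1$ the constants $s^*,\kappa_E,\kappa_I$ are those of the trains $y$ in (B3) for the respective cell type. For the input wave they are $0,1,1$.

*Claim.* Suppose that waves $0,\dots,k$ represent values in $[e^{-c},e^c]$, that their origins are $T+O(1)$ apart, and that they contain all spikes before $\tau_k+T/2$. Then there is $\tau_{k+1}=\tau_k+T+O(1)$ such that the further spikes before $\tau_{k+1}+T/2$ form a wave. This wave represents the values (3.3) up to factors $e^{\pm4\omega}$.

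To prove the claim, measure time $t$ from $\tau_k+T$. Suppose for the moment that no spike after wave $k$ is transmitted. All synaptic activations caused by earlier waves occur before $t=-4.5L^2$. Each wave activates a total weight of $e^{O(L)}$ per cell, and the response functions decay exponentially. So the earlier waves together contribute at most $1$ to any conductance for $t\ge-4L^2$.

*Silence.* We always have $g_I\ge e^{2L}$. If $g_E\le2e^{-2L}g_I$ on some interval, then (3.1) gives $|v|\le Ce^{-2L}\le\theta$ from one time unit after its beginning. By (B2) the cell is silent from $R$ units after that until the end of the interval.

By (2.1), $g_E\le2$ on $[-4L^2,-21L]$ and on $[L^2/2,\infty)$. By Lemma 2.1, $g_E\le e^{14L}$ in between. The function $\alpha_I$ is bounded below by a positive constant on some interval, and $I_{r_k}$ first fires at $\tau_k+O(1)$. Hence the veto gives $g_I\ge e^{16L}$ on $[-21L,L^2/2]$ for nodes outside $V_{k+1}$, and on $[3L+C,L^2/2]$ for nodes in $V_{k+1}$.

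It follows that the cells outside $V_{k+1}$ are silent for $t\ge-T/2$. The cells of $V_{k+1}$ are silent for $t\ge3L+C$, after enlarging $C$.

*Response.* Let $i\in V_{k+1}$ and $-4L^2\le t\le2L$. The veto of wave $k$ has not yet begun. Lemma 2.1 gives $g_E=\hat g_E+O(1)$ and $g_I=\hat g_I+O(1)$, where
$$\hat g_E=e^{4L}a_ie^{2t},\qquad\hat g_I=e^{4L}b_ie^t+e^{2L},$$
$$a_i=\hat\alpha_E(2)\,\kappa_E\,e^{\pm\omega}\sum_{j\in V_k}p_{ij}z_j^2,\qquad b_i=\hat\alpha_I(1)\,\kappa_I\,e^{\pm\omega}\sum_{j\in V_k}q_{ij}z_j.$$
The numbers $a_i$ and $b_i$ do not depend on $t$, and their logarithms are $O(c)$.

The function $\hat v=\hat g_E/(\hat g_E+\hat g_I)$ has derivative at most $1/2$ in absolute value. By (3.1) and (B1),
$$C_m\frac d{dt}(v-\hat v)=-(\hat g_E+\hat g_I)(v-\hat v)+O(1).$$
So $|v-\hat v|\le Ce^{-2L}$ after one time unit. Direct subtraction gives
$$0\le\ell\big(t+\log(a_i/b_i)\big)-\hat v(t)\le e^{-2L}\,a_i/b_i^2.$$
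Therefore
$$\big|v(t)-\ell\big(t+\log(a_i/b_i)\big)\big|\le e^{-L}\qquad\text{for }-4L^2+1\le t\le2L.$$
Both cells of node $i$ thus satisfy (3.2) at the absolute time
$$\tau^{(i)}=\tau_k+T-\log(a_i/b_i).$$
By (B2) they are silent from $\tau_k+T/2$ until $\tau^{(i)}-C$.

Let $\tau_{k+1}$ be $\tau^{(i)}$ for $i=r_{k+1}$. Then $\tau_{k+1}=\tau_k+T+O(1)$. By the consequences of (B3), the new spikes form a wave that represents $z_i'=\exp(\tau_{k+1}-\tau^{(i)})$. In this quotient the factor
$$\frac{\hat\alpha_E(2)\,\kappa_E}{\hat\alpha_I(1)\,\kappa_I}$$
cancels. What remains is (3.3), up to $e^{\pm4\omega}$.

Finally, the new spikes could not reach any cell before $\tau_{k+1}+T-23L$, which is later than $\tau_{k+1}+T/2$. By causality, withholding them has changed nothing up to $\tau_{k+1}+T/2$. This proves the claim.

**Step 4: Accumulation of errors.** Take $L$ so large that
$$2\cdot3^D\,\omega(L)\le\delta.\tag{3.6}$$
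The map (3.3) is $3$-Lipschitz in the coordinates $\log z_j$. During one cycle of $D$ waves, the represented values therefore differ from those of the exact program by factors $e^{\pm\delta}$ at most. In particular they stay in $[e^{-c},e^c]$, so the claim applies to each successive wave.

Put $u(0)=x$ and $u(k+1)=\sigma(W\hat x(k))$, where $\hat x(k)$ is computed from the values $Y$ in wave $kD$. By (3.5), these values $Y_i^\pm$ are within $7\delta$ of $1\pm u_i(k)$. They are thus at most $3$, and the argument continues through every cycle. It also follows that $\|\hat x(k)-u(k)\|\le18\delta$.

Let $t_0(k)$ and $t_i(k)$ be the first spikes in wave $kD$ of the excitatory cells of $r_0$ and $Y_i^+$. Then $1+\tilde x_i(k)=Y_i^+e^{\pm2\omega}$, so $\|\tilde x(k)-u(k)\|\le8\delta$. Hence
$$\|\tilde x(k+1)-\sigma(W\tilde x(k))\|\le8\delta+26K\delta\le\varepsilon,$$
which proves part 2.

Both $c$ and $D$ are $O(\log(K/\varepsilon))$. If $\omega$ decays exponentially, (3.6) holds with $L$ of the same order. All conductances and bundle sizes are $e^{O(L)}$, and an update takes time $D(T+O(1))$. This proves part 3. ∎

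It remains to relate (B1)–(B3) to the usual compartmental models. Let $\xi$ collect the voltages of all other compartments, the gating variables and the concentrations. Assume that
$$\dot\xi=f(v,\xi),\qquad I=I(v,\xi),$$
with $f$ and $I$ continuously differentiable. Assume that $v$ stays in a compact box containing the values $0$ and $1$, and that $\xi$ stays in a compact set that is invariant for all time courses of $v$ in this box. For Hodgkin–Huxley-type equations, the extreme reversal potentials and the range $[0,1]$ of the gating variables provide such sets.

A spike is an upward crossing of a threshold $V_{\rm th}$ by a coordinate $V$ of $\xi$. Crossings within a dead time $t_{\rm ref}>0$ after a spike are ignored.

**Proposition 3.2** *Such a model satisfies (B1)–(B3), with exponentially decaying $\omega$, under the following two conditions.*

*(a) With $v$ clamped at $0$, all solutions converge to a linearly stable equilibrium $\xi_0$ at which $V<V_{\rm th}$.*

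*(b) With $v$ clamped to $\ell(t)$, the solution that starts from $\xi_0$ at $t=-\infty$ spikes. It satisfies $\inf_t(|V-V_{\rm th}|+|\dot V|)>0$, and the infimum of the intervals between its upward crossings exceeds $t_{\rm ref}$.*

**Proof:** Condition (B1) follows from compactness and the dead time.

Choose a Euclidean norm in which the linearization at $\xi_0$ is strictly contracting. There are then $\theta,\gamma>0$ and a subthreshold ball around $\xi_0$ that is invariant while $|v|\le\theta$. Two solutions in this ball whose inputs differ by at most $\eta$ are within $Ce^{-\gamma t}+C\eta$ of each other after time $t$. We may take $\gamma\le1$. This contraction also gives existence and uniqueness of the solution in (b).

By (a) and compactness, there is a time $R$ at which every solution with $v=0$ lies in the concentric ball of half the radius. After decreasing $\theta$, continuous dependence shows that every solution with $|v|\le\theta$ is in the full ball at time $R$. This is (B2).

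Now assume (3.2) with $\tau=0$. The actual solution and the solution in (b) both lie in the ball on $[-L+R,-a_0]$, for a constant $a_0$. At time $-a_0$ they are therefore within $Ce^{-\gamma L}$ of each other. By Gronwall's inequality they remain within $Ce^{-\gamma L/2}$ until time $\beta L$, for a small constant $\beta>0$. The same bound holds for the difference of their derivatives.

By the transversality in (b), their threshold crossings up to time $\beta L-1$ correspond one by one and differ by $O(e^{-\gamma L/2})$. None is lost to the dead time. Later spikes contribute $O(e^{-\beta L})$ to $M_\nu$. This gives (B3) and the exponential bound. ∎

Conditions (a) and (b) concern a single isolated cell under two voltage clamp protocols. They place no further restriction on its morphology or its channels.

## 4 Conclusions

The ability of spiking networks to emulate Hopfield nets in temporal coding is not a peculiarity of integrate-and-fire neurons. It extends to all cells that satisfy (B1)–(B3), including the compartmental models of Proposition 3.2. Multiple synapses arrange that each neuron sees, up to a small error, one and the same stimulus at a time determined by the computation. Its biophysics then contributes only a delay, which cancels between cells of the same type.

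For the networks constructed here, three features that [Maass and Natschläger, 1997] observed in simulations hold provably. Multiple synapses supply the required input shape, no external oscillator is needed, and the memories reside in excitatory synapses.

This generality has a price. Theorem 3.1 uses more cells and more waves per update than the original construction. It needs strong excitation and inhibition on the same compartments, and one model for all cells of each type. The polynomial bounds have large exponents, which we have not optimized, and we do not claim physiological parameter values. We have not checked (a) and (b) for a particular published parameter set. Large noise is covered only by Theorem 2.2, and spontaneous spikes and synaptic failures are not treated. Whether a model-independent emulation is possible with moderate conductances remains open.

## References

[Abeles, 1991] Abeles, M. (1991). *Corticonics: Neural Circuits of the Cerebral Cortex*. Cambridge University Press.

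[Carandini and Heeger, 1994] Carandini, M. and Heeger, D. J. (1994). Summation and division by neurons in primate visual cortex. *Science*, 264:1333–1336.

[Dold and Petersen, 2026] Dold, D. and Petersen, P. (2026). Equivalence of approximation by networks of single- and multi-spike neurons. arXiv:2603.13478.

[Frady and Sommer, 2019] Frady, E. P. and Sommer, F. T. (2019). Robust computation with rhythmic spike patterns. *Proceedings of the National Academy of Sciences, USA*, 116:18050–18059.

[Gretsch et al., 2024] Gretsch, R., Song, P., Madhavan, A., Lau, J., and Sherwood, T. (2024). Energy efficient convolutions with temporal arithmetic. In *Proceedings of ASPLOS 2024*.

[Hardy et al., 1934] Hardy, G. H., Littlewood, J. E., and Pólya, G. (1934). *Inequalities*. Cambridge University Press.

[Hopfield, 1995] Hopfield, J. J. (1995). Pattern recognition computation using action potential timing for stimulus representation. *Nature*, 376:33–36.

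[Hoppensteadt and Izhikevich, 1997] Hoppensteadt, F. C. and Izhikevich, E. M. (1997). *Weakly Connected Neural Networks*. Springer.

[Maass, 1997] Maass, W. (1997). Fast sigmoidal networks via spiking neurons. *Neural Computation*, 9:279–304.

[Maass and Natschläger, 1997] Maass, W. and Natschläger, T. (1997). Networks of spiking neurons can emulate arbitrary Hopfield nets in temporal coding. *Network: Computation in Neural Systems*, 8:355–371.

[Mostafa, 2018] Mostafa, H. (2018). Supervised learning based on temporal coding in spiking neural networks. *IEEE Transactions on Neural Networks and Learning Systems*, 29:3227–3235.

[Neuman et al., 2025] Neuman, A. M., Dold, D., and Petersen, P. C. (2025). Stable learning using spiking neural networks equipped with affine encoders and decoders. *Journal of Machine Learning Research*, 26(246):1–49.

[Schwemmer et al., 2015] Schwemmer, M. A., Fairhall, A. L., Denève, S., and Shea-Brown, E. T. (2015). Constructing precisely computing networks with biophysical spiking neurons. *Journal of Neuroscience*, 35:10112–10134.

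[Singh et al., 2023] Singh, M., Fono, A., and Kutyniok, G. (2023). Expressivity of spiking neural networks. arXiv:2308.08218.

[Stanojevic et al., 2023] Stanojevic, A., Woźniak, S., Bellec, G., Cherubini, G., Pantazi, A., and Gerstner, W. (2023). An exact mapping from ReLU networks to spiking neural networks. *Neural Networks*, 168:74–88.

[Zhang et al., 2018] Zhang, M. et al. (2018). Efficient spiking neural networks with logarithmic temporal coding. arXiv:1811.04233.
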